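\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Plan}{\overline{\mathrm{Reg}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DRAA}{\texttt{DRAA}}
\newcommand{\FILL}{\texttt{FILL}}

\title{A Short Analysis of Heterogeneous Multi-Agent Bandits\\ under Adversarial Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit cooperative bandits in which $L$ agents hold different subsets of $K$ arms and an adversary corrupts their rewards by a total amount $C$. Ghaffari, Wang, Zuo and Hajiesmaili state that their algorithm \DRAA{} has regret $O((L/L_{\min})C)+\tilde O(K/\Delta_{\min})$, where every arm is held by at least $L_{\min}$ agents. We give a short proof of this bound for all pulls that \DRAA{} prescribes after two initial epochs. This falls short of the printed statement, and necessarily so: \DRAA{} leaves most later rounds without a prescribed arm, and we prove that no algorithm which pulls in every round satisfies the bound on all networks. We then prove a corrected theorem, for a fully specified algorithm, by one telescoping inequality. It replaces $L_{\min}$ by the least number of agents with the same arm-set and adds an unavoidable $O(L)$ term. It recovers the stated single-agent and homogeneous bounds.
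\end{abstract}

\section{Introduction}

Cooperative bandit models describe many learners drawing on one pool of options, such as regional stores that sell overlapping parts of a catalogue. Pooling feedback saves exploration. It also allows false feedback planted at one site to mislead the others. Ghaffari et al.~\cite{GWZH} study this tension. Their Theorem~1 states that the algorithm \DRAA{} has logarithmic communication cost and, with probability $1-\delta$, regret
\begin{equation}\label{eq:target}
O\left(\frac{L}{L_{\min}}\,C+\frac{K\,\iota\log T}{\Delta_{\min}}\right),
\qquad \iota:=\log\frac{8KL\log T}{\delta}.
\end{equation}

Our aim is a simpler proof of this result. The statement cannot be proved exactly as printed, because it is false. We give short proofs of the part that holds for \DRAA{} and of a corrected theorem, and we show that a correction is needed for every algorithm. References to the pseudocode and proofs of~\cite{GWZH} are to the arXiv version.

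\paragraph{Technique challenge overview.}
In an epoch algorithm, estimates determine sampling rates, which determine the accuracy of the next estimates. Following~\cite{GKT}, the analysis in~\cite{GWZH} tracks this loop with five lemmas, an induction on the estimated gaps, a discounted sum of past corruptions, and three cases that produce five separate sums. We replace all of this with a concentration bound and one inequality for the gap of a pulled arm. The inequality holds at every corruption level and can be summed directly.

\subsection{Contributions}

\paragraph{Algorithm design (Section~\ref{sec:alg})}
We restate \DRAA{} and give a replacement, \FILL{}, which solves one concave program per epoch. It has no active sets, thresholds or gap estimates.

\paragraph{Theoretical analyses (Section~\ref{sec:results})}
Theorem~\ref{thm:draa} proves \eqref{eq:target} for the pulls that \DRAA{} prescribes from its third epoch on, with its constants and estimator unchanged. Theorem~\ref{thm:fill} is the corrected guarantee, in which every round counts. Each proof takes under a page, given two standard martingale estimates that we also prove. Theorem~\ref{thm:lower} rules out \eqref{eq:target} for all algorithms and is not used in either upper bound.

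\subsection{Related Work}

\paragraph{Single-agent bandits with corruption}
The model is due to Lykouris et al.~\cite{LMP}. The \texttt{BARBAR} algorithm of Gupta et al.~\cite{GKT} re-estimates all means in each epoch, samples by inverse squared gaps, and pays $O(KC)$ for corruption. Our Lemma~\ref{lem:conc} is a weighted form of their concentration step. Zimmert and Seldin~\cite{ZS} obtain bounds in expectation with the square-root regularizer that originates in~\cite{AB}. Jin and Zhou~\cite{JZ} attain the optimal asymptotic constant for corrupted Gaussian bandits.

\paragraph{Multi-agent bandits with corruption}
Heterogeneous arm-sets were introduced, without corruption, by Yang et al.~\cite{Yang}. For identical arm-sets, Liu et al.~\cite{LLL} use fixed epoch lengths with active and bad sets to obtain a corruption term $O(LC)$. They note that every agent needs an active arm for its probabilities to sum to one. The closest later work that we know is \texttt{BARBAT}, by Hu and Chen~\cite{HC}. For identical arm-sets it has an $O(C)$ term in expectation and a finer dependence on the gaps than ours. Shi~\cite{Shi} studies how the sharing protocol amplifies corruption.

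\paragraph{Borrowed techniques}
Computing each epoch's sampling distribution from the previous epoch's estimates alone also appears in~\cite{SX}. Truncating a potential at a fraction of $\Delta_{\min}$ is a form of the clipping device of~\cite{SJ}. Our lower bound combines the second-moment method for sparse detection~\cite{IS} with an adversary that imitates a clean instance, as in~\cite{LMP}.

\section{Problem Setting}

\paragraph{Multi-agent bandit model}
Agent $\ell\in[L]$ holds a nonempty set $\cK_\ell\subseteq[K]$ of $K_\ell$ arms. Arm $k$ is held by a set $\cL_k$ of $L_k\ge1$ agents. This \emph{network} is known to all agents. Put
\[
L_{\min}:=\min_k L_k,\qquad L_*:=\min_\ell\,\bigl|\{\ell':\cK_{\ell'}=\cK_\ell\}\bigr|\le L_{\min}.
\]
Arm $k$ has a reward distribution on $[0,1]$ with mean $\mu_k$. Let $k_\ell^*$ be a best arm in $\cK_\ell$ (ties are allowed) and $\Delta_{k,\ell}:=\mu_{k_\ell^*}-\mu_k$. Let $\Delta_{\min}$ be the smallest positive $\Delta_{k,\ell}$ with $k\in\cK_\ell$. It is at least the smallest nonzero global gap, which is used in~\cite{GWZH}, and the two agree in our counterexamples. Throughout, $T\ge8$, $\delta\in(0,1)$, and $\log$ is the natural logarithm.

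\paragraph{Corruption mechanism}
In round $t$, rewards $r^t_{k,\ell}$ are drawn, independently across agents and rounds. Knowing these and the past, the adversary replaces them by $\tilde r^t_{k,\ell}\in[0,1]$. Each agent then draws an arm $k_\ell^t$ and sees its corrupted reward. The corruption level is
\[
C:=\sum_{t,\ell}\max_{k\in\cK_\ell}|\tilde r^t_{k,\ell}-r^t_{k,\ell}|.
\]

\paragraph{Multi-agent communication}
The communication cost is the total number of broadcasts.

\paragraph{Regret objective}
As in the proofs of~\cite{GWZH}, high-probability bounds refer to $\Reg:=\sum_{t,\ell}\Delta_{k^t_\ell,\ell}$.

\section{Algorithms}\label{sec:alg}

\paragraph{Main algorithmic idea}
Both algorithms run in epochs of predetermined lengths $T^m$ and stop at round $T$. Let $M$ be the number of completed epochs, so that at most $M+1$ are started. In each round of epoch $m$, agent $\ell$ independently draws arm $k$ with probability $p^m_{k,\ell}$. At the end of the epoch it broadcasts, in one message, the total reward $\tilde R^m_{k,\ell}$ that it observed from each arm. The communication cost is therefore at most $LM$. We write $C^m$ for the corruption spent in epoch $m$.

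\subsection{Algorithmic detail}

\paragraph{The algorithm \DRAA{} of~\cite{GWZH}}
Set
\[
\epsilon=2^{-7},\qquad \lambda=2^{24}\iota,\qquad T^m=4^{m-1}\frac{\lambda K}{L_{\min}},\qquad s_m=2^{-m-3}\sqrt{L_{\min}/L}.
\]
Like~\cite{GWZH}, we treat $T^1$ as a positive integer. Initially $\hat\Delta^0_{k,\ell}=1$ and all arms are active, that is, $\cA^1_\ell=\cK_\ell$. In epoch $m$, a \emph{bad} arm $k\in\cK_\ell\setminus\cA_\ell^m$ receives probability
\begin{equation}\label{eq:p}
p^m_{k,\ell}=4^{-m}\,\frac{L_{\min}}{KL_k}\cdot
\frac{K_\ell\,(\hat\Delta^{m-1}_{k,\ell})^{-2}}{\sum_{j\in\cK_\ell}(\hat\Delta^{m-1}_{j,\ell})^{-2}}.
\end{equation}
These probabilities sum to at most $4^{-m}$, and the active arms share the remainder equally. The updates, with the weighted estimator, are
\begin{align*}
\hat\mu^m_k&=\frac1{L_k}\sum_{\ell\in\cL_k}\frac{\tilde R^m_{k,\ell}}{T^mp^m_{k,\ell}},
& g^m_{k,\ell}&=\max_{j\in\cK_\ell}\Bigl(\hat\mu^m_j-\tfrac1{16}\hat\Delta^{m-1}_{j,\ell}\Bigr)-\hat\mu^m_k+3\epsilon,\\
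\hat\Delta^m_{k,\ell}&=\max\{\tfrac18,\,g^m_{k,\ell}\},
& \cA^{m+1}_\ell&=\{k\in\cK_\ell:\ g^m_{k,\ell}<s_m\}.
\end{align*}
If $\cA^m_\ell$ is empty, then with the remaining probability \DRAA{} names no arm. We call a pull drawn from $p^m_{\cdot,\ell}$ \emph{prescribed}. These are the pulls that the analysis of~\cite{GWZH} accounts for, since it bounds $\sum_{m,\ell,k}T^mp^m_{k,\ell}\Delta_{k,\ell}$.

\paragraph{The algorithm \FILL{}}
Set $\gamma=48\iota$, $T^m=2^m$ and $u^0_k=1$. Epoch $m\ge1$ has three steps.
\begin{enumerate}
\item Choose $x^m_{k,\ell}\ge0$, with $\sum_{k\in\cK_\ell}x^m_{k,\ell}=T^m$ for each $\ell$, to maximize
\[
\sum_{k}\Bigl(u^{m-1}_kn^m_k+2\sqrt{\gamma n^m_k}\Bigr),\qquad\text{where } n^m_k:=\sum_{\ell\in\cL_k}x^m_{k,\ell}.
\]
All agents select the same maximizer. Average it over each group of agents with the same arm-set, which changes no $n_k^m$.
\item Pull with probabilities $p^m_{k,\ell}=x^m_{k,\ell}/T^m$, then broadcast.
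\item Set $w^m_k=\sqrt{\gamma/n^m_k}$, $\ \hat\mu^m_k=\sum_{\ell\in\cL_k}\tilde R^m_{k,\ell}/n^m_k$, and $u^m_k=\min\{1,\hat\mu^m_k+w^m_k/4\}$.
\end{enumerate}
The square root has infinite slope at zero, so every $n_k^m$ is positive. The derivative of the objective in $x^m_{k,\ell}$ is $u_k^{m-1}+w_k^m$. No agent can raise the objective by moving mass between its arms, so
\begin{equation}\label{eq:kkt}
x^m_{k,\ell}>0\quad\Longrightarrow\quad u^{m-1}_k+w^m_k\ \ge\ u^{m-1}_j+w^m_j\quad\text{for all }j\in\cK_\ell.
\end{equation}

\paragraph{Comparison to \texttt{BARBAR}}
For one agent, \eqref{eq:kkt} gives $n_k^m=\gamma/(\nu-u_k^{m-1})^2$ for a common level $\nu$. This is the inverse squared gap rule of~\cite{GKT}, normalized as in~\cite{ZS}. For several agents, regularizing the pooled counts $n_k^m$ also decides who explores each arm.

\section{Theoretical Results}\label{sec:results}

We begin with \DRAA{} itself. The constants in all our upper bounds are absolute.

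\begin{theorem}[\DRAA{} regret upper bound]\label{thm:draa}
With probability at least $1-\delta$, the pulls that \DRAA{} prescribes from its third epoch on have total regret
\[
O\left(\frac{L}{L_{\min}}\,C+\frac{K\,\iota\log T}{\Delta_{\min}}\right).
\]
The first two epochs add at most $5\lambda KL/L_{\min}$, which this bound absorbs if $L/L_{\min}\le(\log T)/\Delta_{\min}$. The communication cost is at most $L\log_4(1+3T/T^1)$.
\end{theorem}

The communication cost is $O(L\log T)$. For $T\ge\iota^2$ this has the same order as the expression $L\log(T/\log(8K\log T/\delta))$ in~\cite{GWZH}. Appendix~\ref{app:draa} proves the theorem and the next remark, which explains its two qualifications.

\begin{remark}\label{rem:defects}
(a) On some networks, the first epoch of \DRAA{} alone violates \eqref{eq:target}. (b) On every instance without corruption, with probability at least $1-\delta$, all active sets are empty from the fourth epoch on.
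\end{remark}

By (b), Theorem~\ref{thm:draa} says nothing about most rounds of a long uncorrupted run. The next theorem counts every round.

\begin{theorem}[Corrected regret upper bound]\label{thm:fill}
Under \FILL{}, every agent pulls an arm in every round, the communication cost is at most $L\log_2T$, and with probability at least $1-\delta$,
\[
\Reg=O\left(\frac{L}{L_*}\,C+L+\frac{K\,\iota\log T}{\Delta_{\min}}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:fill}. Since $L_*\ge1$, on every network this gives the weaker bound with corruption term $O(LC)$ stated in~\cite[Remark~1]{GWZH}, up to the additive $L$.

\paragraph{Proof Sketch}
For \DRAA{}, the floor $1/8$ on the estimated gaps means that a bad arm receives $\Theta(\lambda)$ expected pulls per epoch, whatever the adversary does. Hence bad arms cost $O(\lambda K)$ per epoch, and every mean is estimated to within $\epsilon+b_m$, where $b_m$ is the bias due to corruption. The offset $3\epsilon$ cancels the constant errors. An active arm therefore has gap at most $s_m+2b_m+b_{m-1}/8$, and we sum this inequality.

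For \FILL{}, condition \eqref{eq:kkt} shows that a pulled arm satisfies
\[
\phi^m_\ell+\tfrac12\Delta_{k,\ell}\le w_k^m+\tfrac12\phi_\ell^{m-1}+2b_{m-1}
\]
for a nonnegative potential $\phi$. Epoch lengths double, so the potential telescopes.

\subsection{Special cases for a single agent and homogeneous agents}

When all agents hold all arms, $L_*=L_{\min}=L$. Theorem~\ref{thm:fill} then gives the bounds in both corollaries of~\cite{GWZH}. The first bound was obtained earlier in~\cite{LLL}.

\begin{corollary}
If $L=1$, then with probability at least $1-\delta$, \FILL{} has regret $O(C+K\iota\log T/\Delta_{\min})$.
\end{corollary}

\begin{corollary}
If all agents hold all arms, then with probability at least $1-\delta$, \FILL{} has regret $O(C+L+K\iota\log T/\Delta_{\min})$. The term $L$ can be dropped if $L\le\lambda K$, which is the condition $T^1\ge1$ implicit in \DRAA{}.
\end{corollary}

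\paragraph{Regret Tightness}
The additive $L$ is unavoidable. If all agents hold two arms with rewards $0$ and $1$, then for one of the two labellings the first round costs at least $L/2$ with probability at least $1/2$. Moreover, $L_*$ cannot be replaced by $L_{\min}$, even at the price of polylogarithmic factors.

\begin{theorem}[No algorithm attains the printed bound]\label{thm:lower}
For every $c>0$ there are arbitrarily large networks with $L/L_{\min}=2$, and values of $T$ and $\delta$, with the following property. No algorithm in which every agent pulls in every round, even with unlimited communication, guarantees
\begin{equation}\label{eq:false}
\Reg\le\log^c(KLT/\delta)\,\bigl(C+L+K/\Delta_{\min}\bigr)
\end{equation}
with probability at least $1-\delta$ for all reward distributions and adversaries.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses agents who hold every arm but have a much better arm of their own. They make $L_{\min}$ large, yet cannot afford to explore for the others.

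\section{Conclusion}

The bound of~\cite{GWZH}, to the extent that it holds for \DRAA{}, follows from one inequality on the gaps of active arms. As a guarantee over all rounds it fails for every algorithm. With $L_*$ in place of $L_{\min}$ and an additive $L$, it holds by a short telescoping argument. We leave open the best corruption coefficient for a given network, and we do not claim that $L/L_*$ is optimal.

\appendix

\section{Proof for Theorem~\ref{thm:draa}}\label{app:draa}

\subsection{Key Lemmas}

Both lemmas apply to both algorithms. The only result we quote is Freedman's inequality~\cite{Fr} in Bernstein form. If martingale differences satisfy $|X_i|\le1$ and their conditional variances sum to at most $v$, then for $x>0$,
\[
\Pr\Bigl[\sum_iX_i\ge x\Bigr]\le\exp\Bigl(-\frac{x^2}{2v+2x/3}\Bigr).
\]

\begin{lemma}\label{lem:conc}
Fix an arm $k$ and an epoch $m\le M$, and condition on the earlier epochs. Let weights $a_\ell\ge0$, $\ell\in\cL_k$, sum to one, and let $n>0$ satisfy $na_\ell\le T^mp^m_{k,\ell}$ for all $\ell\in\cL_k$. Put $\hat\mu=\sum_{\ell:a_\ell>0}a_\ell\tilde R^m_{k,\ell}/(T^mp^m_{k,\ell})$. Then for $0<\eta\le1$,
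\[
\Pr\Bigl[|\hat\mu-\mu_k|>\eta+\frac{C^m}{T^m}\max_\ell a_\ell\Bigr]\le2e^{-n\eta^2/3},
\qquad
\Pr[\hat\mu>1+\eta]\le e^{-n\eta^2/3}.
\]
\end{lemma}

\begin{proof}
Write $p_\ell=p^m_{k,\ell}$ and $q_\ell=na_\ell/T^m\le p_\ell$. Let $Y^t_\ell$ indicate that agent $\ell$ pulls $k$ in round $t$. Summing over the rounds of the epoch and the agents with $a_\ell>0$, we have $\sum_{t,\ell}q_\ell=n$ and
\[
n(\hat\mu-\mu_k)=
\underbrace{\sum_{t,\ell}q_\ell\Bigl(\frac{Y^t_\ell}{p_\ell}-1\Bigr)\tilde r^t_{k,\ell}}_{U}
+\underbrace{\sum_{t,\ell}q_\ell(r^t_{k,\ell}-\mu_k)}_{V}
+\sum_{t,\ell}q_\ell(\tilde r^t_{k,\ell}-r^t_{k,\ell}).
\]
The last sum has absolute value at most $n(C^m/T^m)\max_\ell a_\ell$.

In each round, reveal the stochastic rewards of arm $k$ one agent at a time, then the other rewards and the adversary's move, then the agents' draws one at a time. In this order the terms of $U$ and $V$ are martingale differences bounded by $1$. The two terms indexed by $(t,\ell)$ have total conditional variance at most $q_\ell^2(1/p_\ell-1)+q_\ell^2\le q_\ell$. Freedman's inequality with $v=n$ and $x=n\eta$, applied to $\pm(U+V)$, gives the first claim. Applied to $U$ it gives the second, since $n\hat\mu\le U+n$.
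\end{proof}

\begin{lemma}\label{lem:plan}
Fix a set of epochs. Let $\Reg$ be the regret of the pulls drawn in them, and let $\Plan=\sum_{m,\ell,k}T^mp^m_{k,\ell}\Delta_{k,\ell}$, summed over the same epochs. With probability at least $1-\delta/2$, $\Reg\le2\,\Plan+\iota$.
\end{lemma}

\begin{proof}
Let $X\in[0,1]$ be the regret of one draw, with $X=0$ if no arm is drawn. Given the past, $\E e^X\le1+2\E X\le e^{2\E X}$. Hence $\E\exp(\Reg-2\,\Plan)\le1$. Apply Markov's inequality and $e^{-\iota}\le\delta/2$.
\end{proof}

\subsection{Main Proof for Theorem~\ref{thm:draa}}

Since $T^1(4^M-1)/3\le T$, we have $M\le\log_4(1+3T/T^1)\le\frac43\log T$. This gives the communication bound. The first two epochs contain at most $5LT^1=5\lambda KL/L_{\min}$ pulls. Put $b_m=C^m/(L_{\min}T^m)$.

\paragraph{Bounding the estimates}
Suppose that all $\hat\Delta^{m-1}_{k,\ell}$ lie in $[\frac18,\frac98]$, as they do for $m=1$. The last fraction in \eqref{eq:p} then lies in $[\frac1{81},81]$, so every bad arm satisfies
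\begin{equation}\label{eq:bad}
\frac{\lambda}{324L_k}\le T^mp^m_{k,\ell}\le\frac{81\lambda}{4L_k}.
\end{equation}
An active arm has $p^m_{k,\ell}\ge3/(4K)$, so it also satisfies the lower bound. Apply Lemma~\ref{lem:conc} with $a_\ell=1/L_k$, $n=\lambda/324$ and $\eta=\epsilon$, for which $n\eta^2/3=\frac{1024}{972}\iota\ge\iota$. Except with probability $3Ke^{-\iota}$,
\begin{equation}\label{eq:good}
|\hat\mu^m_k-\mu_k|\le\epsilon+b_m\quad\text{and}\quad0\le\hat\mu^m_k\le1+\epsilon\qquad\text{for all }k.
\end{equation}
The second part gives $g^m_{k,\ell}\le1+4\epsilon\le\frac98$, so our supposition holds in the next epoch too. A union bound over the first epoch of failure shows that \eqref{eq:good} holds for all $m\le M$, except with probability $3KMe^{-\iota}\le\delta/2$. Assume that it does.

\paragraph{Bounding the gap of an active arm}
Insert \eqref{eq:good} into the definition of $g$, taking $j=k_\ell^*$ for the lower bound:
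\begin{equation}\label{eq:g}
\Delta_{k,\ell}+\epsilon-\tfrac1{16}\hat\Delta^{m-1}_{k^*_\ell,\ell}-2b_m\ \le\ g^m_{k,\ell}\ \le\ \Delta_{k,\ell}+5\epsilon+2b_m.
\end{equation}
Let $m\ge2$. The upper bound, for arm $k_\ell^*$ in epoch $m-1$, gives $\hat\Delta^{m-1}_{k^*_\ell,\ell}\le\frac18+2b_{m-1}=16\epsilon+2b_{m-1}$. The lower bound now shows that
\begin{equation}\label{eq:active}
\Delta_{k,\ell}\le s_m+2b_m+\tfrac18b_{m-1}\qquad\text{for all }k\in\cA^{m+1}_\ell.
\end{equation}

\paragraph{Summing the regret}
If $\Delta_{k,\ell}>0$, then $s_m\le\Delta_{k,\ell}/2+s_m^2/(2\Delta_{\min})$. So by \eqref{eq:active}, every arm in $\cA_\ell^{m+1}$ has gap at most $s_m^2/\Delta_{\min}+4b_m+b_{m-1}/4$. Multiplying by $LT^{m+1}$, the active arms of epoch $m+1$ contribute at most
\[
\frac{\lambda K}{64\Delta_{\min}}+\frac{L}{L_{\min}}\bigl(16C^m+4C^{m-1}\bigr)
\]
to $\Plan$. By \eqref{eq:bad}, its bad arms contribute at most $81\lambda K/4$. Summing over $2\le m\le M$, the epochs from the third on have
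\[
\Plan\le20\,\frac{L}{L_{\min}}\,C+\frac{21\lambda KM}{\Delta_{\min}}.
\]
Lemma~\ref{lem:plan} completes the proof. \qed

\subsection{Proof for Remark~\ref{rem:defects}}

(a) Let $L-1$ agents hold the same two arms, with constant rewards $0$ and $1$. Let the last agent hold only a third arm, with reward $1$, and let $C=0$. The regret of the first round is binomial with mean $(L-1)/2$. For fixed $T$ and $\delta$, however, \eqref{eq:target} is $O(\log L)$ as $L\to\infty$.

(b) Assume \eqref{eq:good}, with all $b_m=0$, and suppose that $k\in\cA^{m+1}_\ell$ for some $m\ge3$. By \eqref{eq:active}, $\Delta_{k,\ell}\le s_m\le2\epsilon$. By \eqref{eq:g}, $g^{m-1}_{k,\ell}\le7\epsilon$, so $\hat\Delta^{m-1}_{k,\ell}=16\epsilon$. Taking $j=k$ in the definition of $g$ gives $g^m_{k,\ell}\ge2\epsilon\ge s_m$, a contradiction. \qed

\section{Proof for Theorem~\ref{thm:fill}}\label{app:fill}

Here $M\le\log_2T$, which gives the communication bound. Put $b_m=C^m/(L_*T^m)$, and set $T^0=1$, $b_0=0$ and $w_k^0=2$.

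\paragraph{Bounding the estimates}
Except with probability $2KMe^{-\iota}\le\delta/2$,
\begin{equation}\label{eq:u}
\mu_k-b_m\ \le\ u^m_k\ \le\ \mu_k+\tfrac12w^m_k+b_m\qquad\text{for all $k$ and }0\le m\le M.
\end{equation}
Indeed, if $m=0$ or $w_k^m>4$, then $u_k^m=1$ and \eqref{eq:u} is immediate. Otherwise apply Lemma~\ref{lem:conc} with $n=n_k^m$, $a_\ell=x^m_{k,\ell}/n^m_k$ and $\eta=w^m_k/4$. Then $n\eta^2/3=\iota$. Also $a_\ell\le1/L_*$, because at least $L_*$ agents in $\cL_k$ have the same allocation as $\ell$. So $|\hat\mu_k^m-\mu_k|\le w_k^m/4+b_m$ except with probability $2e^{-\iota}$, and this implies \eqref{eq:u}. Assume \eqref{eq:u} from now on.

\paragraph{Bounding the gap of a pulled arm}
Define
\[
\phi^m_\ell:=\max_{j\in\cK_\ell}\,(w^m_j-\Delta_{j,\ell}),
\]
which is nonnegative, as $j=k_\ell^*$ shows. Let $x^m_{k,\ell}>0$. By \eqref{eq:kkt} and \eqref{eq:u}, every $j\in\cK_\ell$ satisfies
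\[
\mu_j+w_j^m\le\mu_k+w_k^m+\tfrac12w_k^{m-1}+2b_{m-1}.
\]
Subtract $\mu_{k_\ell^*}$, maximize over $j$, and use $w_k^{m-1}\le\phi_\ell^{m-1}+\Delta_{k,\ell}$. This gives
\begin{equation}\label{eq:phi}
\phi^m_\ell+\tfrac12\Delta_{k,\ell}\le w^m_k+\tfrac12\phi^{m-1}_\ell+2b_{m-1}.
\end{equation}
Let $\alpha=\Delta_{\min}/4$ and $\psi^m_\ell=\max\{\phi^m_\ell-\alpha,0\}$. We claim that
\begin{equation}\label{eq:psi}
\psi^m_\ell+\tfrac14\Delta_{k,\ell}\le\frac{(w^m_k)^2}{2\alpha}+\tfrac12\psi^{m-1}_\ell+2b_{m-1}.
\end{equation}
Since $w\le\alpha/2+w^2/(2\alpha)$ and $\phi_\ell^{m-1}\le\psi_\ell^{m-1}+\alpha$, inequality \eqref{eq:phi} shows that the right side of \eqref{eq:psi} is at least $\phi^m_\ell-\alpha+\Delta_{k,\ell}/2$. It is also nonnegative, which proves the claim when $\Delta_{k,\ell}=0$. Otherwise $\alpha\le\Delta_{k,\ell}/4$, and the claim follows from $\psi^m_\ell\le\phi^m_\ell$.

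\paragraph{Summing the regret}
Multiply \eqref{eq:psi} by $x^m_{k,\ell}$ and sum over $k$ and $\ell$. Since $n_k^m(w_k^m)^2=\gamma$ and $T^m=2T^{m-1}$, we obtain, with $C^0=0$,
\[
T^m\sum_\ell\psi^m_\ell+\frac14\sum_{k,\ell}x^m_{k,\ell}\Delta_{k,\ell}
\ \le\ T^{m-1}\sum_\ell\psi^{m-1}_\ell+\frac{2\gamma K}{\Delta_{\min}}+\frac{4L}{L_*}C^{m-1}.
\]
This telescopes over $m$, and $\psi^0_\ell\le2$. Therefore
\[
\Plan\le16\,\frac{L}{L_*}\,C+8L+\frac{8\gamma K(M+1)}{\Delta_{\min}}.
\]
Lemma~\ref{lem:plan} completes the proof. \qed

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The network}
Let $q$ be a large integer, $d=2^q$ and $N=d^q$. Asymptotic notation refers to $q\to\infty$ with $c$ fixed. There are $N$ \emph{ordinary} agents, indexed by $[d]^q$. A \emph{box} is a product of $q$ two-element subsets of $[d]$. Each box has $N$ \emph{box arms}, held by the agents at its $2^q$ corners. All ordinary agents also hold one common \emph{safe} arm. Finally, $N$ further agents, the \emph{hubs}, hold all these arms and one common \emph{top} arm. Thus $L=2N$, $L_{\min}=N$ and $L\le K\le N^3$. Set
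\[
\theta=N^{-4},\qquad h=\theta^{-2},\qquad T=Kh,\qquad \delta=2^{-q},\qquad \Lambda=\log^c(KLT/\delta)=O(q^{2c}).
\]

\paragraph{The instances}
All rewards are independent. The top arm always pays $1$, and the safe arm always pays $\frac12+\frac\theta{12}$. In the \emph{null} instance, all box arms are uniform on $[0,1]$ and there is no corruption.

A \emph{planted} instance is indexed by a pair $(z,a)$ with $z\in[d]^q$. Let $H$ be the set of ordinary agents that differ from $z$ in every coordinate, so that $|H|\ge(1-q2^{-q})N$. For each $y\in H$, $a_y$ is one of the $N$ arms of the box with opposite corners $y$ and $z$. The only corner of this box in $H$ is $y$. Each arm $a_y$ has density $f(v)=1+\theta(2v-1)$ on $[0,1]$, with mean $\frac12+\frac\theta6$. The other box arms remain uniform.

To \emph{mask} a reward $v$ of $a_y$ is to replace it by $\int_0^vf=v-\theta v(1-v)$. The result is uniform, and the change is at most $\theta/4$. In a planted instance the adversary masks $a_y$
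\begin{itemize}
\item always, for the ordinary agents outside $H$;
\item for agent $y$, once $y$ has pulled $a_y$ at least $h$ times;
\item for the hubs, once they have together pulled $a_y$ at least $h$ times.
\end{itemize}
So at most $2h+N\le3h$ pulls of $a_y$ are unmasked.

In all these instances $\Delta_{\min}=\theta/12$, so the right side of \eqref{eq:false} is at most $\Lambda(C+13\theta T)$. Suppose that some algorithm guarantees \eqref{eq:false}. Let $G$ be the event that the ordinary agents pull box arms at most $156\Lambda T$ times in total, and the hubs do so fewer than $h$ times. In the null instance such pulls cost $\theta/12$ and $1/2$ respectively, and $26\Lambda\theta T\le26\Lambda h/N<h$. Hence $G$ has null probability at least $1-\delta$.

\paragraph{Changing the measure}
The \emph{transcript} consists of the algorithm's random seed, its actions and its observations. Masking is determined by past actions. So the likelihood ratio of the transcript under $(z,a)$, relative to the null instance, is $Z_{z,a}=\prod f(v)$, where $v$ runs over the unmasked observations of the arms $a_y$.

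Write $\E_0$ for null expectation. In $Z_{z,a}Z_{z,a'}$, an observation that enters one factor contributes conditional mean $\int f=1$. An observation that enters both contributes $\int f^2=1+\theta^2/3$. Dividing by $1+\theta^2/3$ for each observation of the second kind therefore gives a martingale of mean one. There are at most $3h$ such observations for each $y$ with $a_y=a'_y$, and no others. As $(1+\theta^2/3)^{3h}\le e$,
\[
\E_0[Z_{z,a}Z_{z,a'}]\le e^{|\{y\in H:\ a_y=a'_y\}|}.
\]

Now draw $z$ uniformly and, given $z$, draw $a$ and $y\in H$ uniformly and independently. Let $P$ be the joint law of $(z,a,y)$ and the planted transcript. Let $P_0$ be their joint law with an independent null transcript. Given $(z,y,a_y)$, the likelihood ratio $\bar Z$ is the average of $Z_{z,a}$ over the other coordinates of $a$. Two independent choices of a coordinate agree with probability $1/N$, so
\[
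\E_0\bar Z^2\le e\Bigl(1+\frac{e-1}{N}\Bigr)^{N}\le e^e<16.
\]
By Cauchy--Schwarz, every event $F$ determined by $(z,y,a_y)$ and the transcript satisfies
\begin{equation}\label{eq:cs}
P(F)\le4\sqrt{P_0(F)}.
\end{equation}
In particular, $P(G)=1-o(1)$.

\paragraph{Bounding the corruption}
Let $F$ be the event that $y$ pulls $a_y$ at least $h$ times. The pair $(y,z)$ corresponds bijectively to a box with a marked corner. So under $P_0$, the pair $(y,a_y)$ is independent of the transcript and uniform over the $2^q(K-2)$ pairs of an ordinary agent and a box arm that it holds. On $G$, at most $156\Lambda K$ of these pairs reach $h$ pulls. Thus
\[
P_0(F)\le\delta+\frac{156\Lambda K}{2^q(K-2)}=O(\Lambda2^{-q}),
\]
and \eqref{eq:cs} gives $P(F)=O(\sqrt\Lambda\,2^{-q/2})$.

Now $P(F)$ is the expected fraction of agents in $H$ who pull their planted arm at least $h$ times. By Markov's inequality, this fraction is at most $2^{-q/3}$ with probability $1-o(1)$. At most $q2^{-q}N$ ordinary agents lie outside $H$, and on $G$ no hub is ever corrupted. So with $P$-probability $1-o(1)$, the event $G$ holds and $C\le2^{-q/3}N\theta T$.

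\paragraph{Comparing the two bounds}
On this event, the right side of \eqref{eq:false} is at most $\Lambda(2^{-q/3}N+13)\theta T=o(N\theta T)$. On the other hand, $G$ forces the agents in $H$ to pull the safe arm at least $(|H|-156\Lambda)T\ge NT/2$ times. In a planted instance each such pull costs $\theta/12$, so $\Reg\ge N\theta T/24$. Hence \eqref{eq:false} fails with $P$-probability $1-o(1)$. For large $q$ it therefore fails with probability greater than $\delta$ in some fixed planted instance, a contradiction. \qed

\end{document}
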